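\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}

\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Oscillations in loss networks with rerouting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The loss network with rerouting of Gibbens, Hunt and Kelly is given a second class of customers, who are not rerouted. The equilibrium points of the mean field limit depend on the service times only through the loads. The dynamics has no such insensitivity: all trajectories converge, for every capacity and all loads, if and only if the second class has a mean service time no longer than the first.

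When it is longer, there is an explicit open set of loads for which, at large capacity, the equilibrium point is unique but unstable. The empty state is then attracted to a set that contains a periodic orbit and is close to an explicit relaxation cycle. The network with $N$ nodes, started empty, oscillates for a time at least exponential in $N$, and its invariant distribution gives exponentially small mass to a neighborhood of the equilibrium point.

In the opposite case, convergence comes from a Lyapunov function built on the deficit in a logarithmic Sobolev inequality. The argument also covers a network in which rerouted customers are served more slowly.
\end{abstract}

\maketitle

\section{Introduction}

A large stochastic network can remain for a very long time in one regime before a rare fluctuation drives it to another. For loss networks with a mean field limit, these regimes are usually sought among the equilibrium points of the limiting dynamical system. Such points solve an Erlang fixed point equation, and they inherit the insensitivity of the Erlang formula: service times enter only through the offered loads.

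Two standard examples are the network with rerouting of Gibbens, Hunt and Kelly~\cite{GHK} and the network with mobile customers of Antunes \emph{et al.}~\cite{AFRT}. Tibi~\cite{Tibi} examines them side by side. Multistability is due to rerouting in the first one, and to the coexistence of several classes of customers in the second. More has been proved since. Puhalskii~\cite{Puh} establishes large deviations and metastability for the second model. For the first one, at large capacity, Martirosyan and Robert~\cite{MR} locate the equilibrium points and Olesker-Taylor~\cite{OT} determines when mixing is exponentially slow. Global convergence holds for a one-class model with retrials~\cite{CJPB}. In all these works, the long lived regimes are equilibrium points.

The present paper asks what happens when rerouting and coexistence are combined in the simplest way. The network of~\cite{GHK} receives a second class of customers, with the same capacity requirement, who are simply lost when blocked. \emph{Does this network still settle at an equilibrium point, and is the answer insensitive to the service times?} The question does not seem to have been considered. Take the service rate of the first class equal to $1$, and let $\mu$ be that of the second. It is proved here that the mean field trajectories all converge, whatever the capacity and the loads, if and only if $\mu\ge 1$.

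The main part of the work concerns $\mu<1$ and occupies Section~\ref{sec:cycle}. For each such $\mu$ there is an explicit nonempty open set of loads for which, at large capacity, the network started empty alternates between a congested phase and a phase with almost no blocking. The mechanism is that of a relaxation oscillator. Rerouting sustains congestion. Congestion slowly drives out the long customers, until departures are frequent enough for it to collapse. The long customers then return, and so does congestion. For these parameters the fixed point equation has exactly one solution, and yet the invariant distribution of the network with $N$ nodes gives exponentially small mass to a neighborhood of it.

Oscillating mean field limits are known for other kinds of networks: see~\cite{RSV} for queues with priorities, and the numerical example in~\cite{CLJ} for a random access protocol. For loss networks the closest work is~\cite{MR}, where the free capacity of a node in the one-class model is described by a nonlinear $M/M/1$ queue. This description, which goes back to the averaging principle of Hunt and Kurtz~\cite{HK}, is used throughout Section~\ref{sec:cycle}. Here the queue is coupled to a slow variable, and conclusions have to be brought back to a fixed capacity.

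The case $\mu\ge1$ is treated in Section~\ref{sec:lyap}. Relative entropy provides a Lyapunov function when the arrival rates depend on the mean occupancy~\cite[Proposition 4.1]{Tibi}. This construction does not cover rerouting~\cite{Tibi,BDFR,MR}, where they depend on the blocking probability. It works again once relative entropy is replaced by the deficit in a logarithmic Sobolev inequality, provided that the feedback acts on the class with the longest service times. This also gives convergence for the variant of~\cite[Remark 2.1]{Tibi}, in which rerouted customers are served more slowly.

Section~\ref{sec:model} introduces the model and its equilibrium points.

\section{Mean field limit, equilibrium points}\label{sec:model}

\subsection{Rerouting with two classes}

The network has $N\ge3$ nodes of capacity $C\ge1$. Customers of classes $1$ and $2$ arrive at each node according to independent Poisson processes with intensities $a_1$ and $\mu a_2$. Their service times are exponential with rates $1$ and $\mu$, so that $a_1,a_2>0$ are the offered loads. A customer who finds a free unit of capacity occupies it. A class $2$ customer who finds a saturated node is lost. A class $1$ customer who finds a saturated node is treated as in~\cite{GHK}. Two distinct other nodes are chosen uniformly. If neither is saturated, each receives a class $1$ customer, with independent service times; otherwise the customer is lost.

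For $x\in\R^2$ set $s(x)=x_1+x_2$, and let $e_1,e_2$ be the unit vectors. The state space of a node and its set of saturated states are
\[\X=\{n\in\N^2: s(n)\le C\},\qquad F=\{n\in\N^2: s(n)=C\}.\]
Let $\Y$ be the set of probability measures on $\X$, with the $\ell^1$ norm $\|\cdot\|$, and let $B(y)=y(F)$ be the blocking probability. The empirical distribution $Y^N(t)$ of the nodes is an irreducible Markov process on $\Y^N=\{y\in\Y: Ny\in\N^{\X}\}$. Its invariant distribution is denoted $\pi^N$.

Set $h(b)=1+2b(1-b)$. Let $L_b$ be the generator of the two-class $M/M/C/C$ queue with arrival rates $a_1h(b)$, $\mu a_2$ and service rates $1$, $\mu$. The mean field equation is
\begin{equation}\label{eq:S}
\dot y=yL_{B(y)},
\end{equation}
and $\Phi_t$ denotes its semiflow on $\Y$. The jumps of $Y^N$ have size $O(1/N)$ and total rate $O(N)$, and its drift is $yL_{B(y)}+O(1/N)$. The standard exponential estimate (see~\cite[Section 4]{DN}) therefore applies: for all $t_1,\delta>0$ there is $c>0$ such that, for large $N$,
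\begin{equation}\label{eq:lln}
\sup_{y\in\Y^N}\P_y\Big(\sup_{t\le t_1}\|Y^N(t)-\Phi_t(y)\|>\delta\Big)\le e^{-cN}.
\end{equation}
In particular, every weak limit of $(\pi^N)$ is invariant under $\Phi_t$.

For $\rho=(\rho_1,\rho_2)$, the Erlang distribution and the Erlang function are
\[\nu_\rho(n)=\frac1{Z(\rho_1+\rho_2)}\frac{\rho_1^{n_1}\rho_2^{n_2}}{n_1!\,n_2!},\qquad E(u)=\frac{u^C}{C!\,Z(u)},\qquad\text{where } Z(u)=\sum_{j=0}^C\frac{u^j}{j!}.\]
The equilibrium points of~\eqref{eq:S} are the measures $\nu_{(a_1h(b),a_2)}$ with
\begin{equation}\label{eq:fix}
b=E(a_1h(b)+a_2).
\end{equation}
They do not depend on $\mu$.

\begin{remark}\label{rem:B}
If $B(y(t))$ tends to some $b$, then $y(t)$ tends to an equilibrium point. Indeed $\dot y=yL_b+o(1)$, where the error has total mass zero and $L_b$ is irreducible. By variation of constants, $y(t)$ tends to the invariant distribution of $L_b$.
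\end{remark}

\subsection{The overloaded regime}\label{subsec:over}

Write $a_k=\alpha_kC$ and assume $\alpha_1+\alpha_2>1$. For $0\le b\le1$ set
\[\Lambda(b)=\alpha_1h(b)+\mu\alpha_2,\qquad \varphi(b)=(1-b)\Lambda(b),\qquad \psi(b)=(1-b)(\alpha_1h(b)+\alpha_2).\]
Per unit of capacity, these are the rates at which customers arrive at a node, at which they are accepted, and at which work is accepted. The function $\Lambda$ increases on $[0,1/2]$ and is maximal at $1/2$. With $\chi(b)=1-8b+6b^2$,
\[\varphi'=\alpha_1\chi-\mu\alpha_2,\qquad \psi'=\alpha_1\chi-\alpha_2 .\]
Since $\chi$ decreases on $[0,1/7]$ and is negative on $[1/7,1]$, each of these derivatives changes sign at most once, from positive to negative. As $\psi(0)>1$ and $\psi(1)=0$, the equation $\psi(b)=1$ has a unique root $b_*$, and $\psi'<0$ on $[b_*,1]$.

\begin{prop}\label{prop:unique}
If $\alpha_1+\alpha_2>1$, equation~\eqref{eq:fix} has a unique solution $b_C$ for every $C$, and $b_C\to b_*$ as $C\to\infty$.
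\end{prop}

\begin{proof}
The function $E$ increases from $0$ to $1$. For $b=E(u)$, let $m(b)=u(1-b)$ be the mean occupancy of the Erlang queue with load $u$. Its derivative in $u$ is the variance of the occupancy divided by $u$, hence is positive. Since $uE'(u)=b(C-m(b))$, this derivative also equals $1-b-b(C-m(b))$. Thus $m$ is increasing and $C-1/b<m(b)<C$.

Equation~\eqref{eq:fix} reads $m(b)/C=\psi(b)$. It has no solution in $(0,b_*]$, where $\psi\ge1$, and exactly one in $(b_*,1)$, where $\psi$ decreases from $1$ to $0$. Finally $1-1/(Cb_*)<\psi(b_C)<1$.
\end{proof}

The unique equilibrium point is denoted $\nu$. Define
\begin{equation}\label{eq:muc}
\mu_c=\frac{\alpha_1}{\alpha_2}\,(1-8b_*+6b_*^2).
\end{equation}
Then $\mu_c<1$, because $\psi'(b_*)<0$. If $\alpha_1=\alpha_2=\alpha$, then $\psi(b)=2\alpha(1-2b^2+b^3)$, so that $b_*\to0$ and $\mu_c\to1$ as $\alpha\downarrow1/2$. Hence, for every $\mu<1$, the condition
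\begin{equation}\label{eq:H}
\alpha_1+\alpha_2>1,\qquad 0<\mu<\mu_c
\end{equation}
holds on a nonempty open set of loads $(\alpha_1,\alpha_2)$. For instance, $\alpha_1=\alpha_2=1/1.962$ is an overload of about two percent, and gives $b_*=0.1$ and $\mu_c=0.26$.

\section{Relaxation cycle, long lived oscillations}\label{sec:cycle}

In this section $\alpha_1,\alpha_2,\mu$ are fixed and satisfy~\eqref{eq:H}. The condition $\mu<\mu_c$ means that $\varphi'(b_*)>0$. So $\varphi$ increases on $[0,\hat b]$ and decreases on $[\hat b,1]$, for some $\hat b\in(b_*,1/7)$. Set $\hat d=\varphi(\hat b)$ and $d_*=\varphi(b_*)$. Then
\[\varphi(1/2)=\tfrac34\alpha_1+\tfrac12\mu\alpha_2<\varphi(0)<d_*<\hat d,\qquad \psi(\hat b)<1.\]
For $0\le d\le\hat d$, let $\beta(d)$ be the root of $\varphi(b)=d$ in $[\hat b,1]$. Note that $\beta(d)<1/2$ when $d>\varphi(1/2)$.

\subsection{The limiting cycle}

For $y\in\Y$ define the rescaled mean and variance
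\[x(y)=\sum_n y_n\frac nC,\qquad \sigma(y)^2=\sum_ny_n\Big|\frac nC-x(y)\Big|^2,\]
where $|\cdot|$ is the Euclidean norm. Along a solution of~\eqref{eq:S},
\begin{equation}\label{eq:x}
\dot x_1=\alpha_1h(B)(1-B)-x_1,\qquad \dot x_2=\mu\big(\alpha_2(1-B)-x_2\big).
\end{equation}
In terms of the occupancy $s=s(x)$ and the departure rate $d=d(x)=x_1+\mu x_2$, this is
\begin{equation}\label{eq:sd}
\dot s=\varphi(B)-d,\qquad \dot d=(1+\mu)\dot s+\mu\big(s-\psi(B)\big).
\end{equation}

Two motions will appear as $C\to\infty$. The \emph{free motion} is~\eqref{eq:x} with $B=0$, in the region $s<1$. The \emph{saturated motion} takes place on the line $s=1$, on which $d$ is a coordinate, and is given by
\begin{equation}\label{eq:sat}
B=\beta(d),\qquad \dot d=\mu\big(1-\psi(\beta(d))\big).
\end{equation}
Here $\dot d\ge\mu(1-\psi(\hat b))>0$. The saturated motion thus ends in finite time at the point $\hat x$ where $s=1$ and $d=\hat d$.

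One has $(1-\mu)\hat x_2=1-\hat d$, which lies strictly between $\psi(\hat b)-\varphi(\hat b)$ and $\psi(0)-\varphi(0)$. Therefore
\[\alpha_2(1-\hat b)<\hat x_2<\alpha_2,\qquad \hat x_1=\hat d-\mu\hat x_2>\alpha_1.\]
Along the free motion issued from $\hat x$, the coordinate $x_1$ decreases towards $\alpha_1$ and $x_2$ increases towards $\alpha_2$. The derivative $\dot s=\varphi(0)-d$ is initially negative. It is a combination of $e^{-t}$ and $e^{-\mu t}$, so it vanishes at most once. Since $\alpha_1+\alpha_2>1$, the motion returns to the line $s=1$, and does so with $\dot s>0$. At that point $x_1>\alpha_1$ and $x_2>\alpha_2/2$, whence
\begin{equation}\label{eq:entry}
\varphi(1/2)<d<\varphi(0).
\end{equation}
The saturated motion then leads back to $\hat x$.

This defines a periodic motion $\xi(t)$, called \emph{the cycle}, with period $T$. The time origin is chosen inside a free phase. The blocking probability $\bar b(t)$ along the cycle is $0$ in the free phases and $\beta(d(\xi(t)))\ge\hat b$ in the saturated ones. It never takes the equilibrium value $b_*$.

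An \emph{attractor} is a nonempty compact set $A\subset\Y$, with $\Phi_t(A)=A$ for all $t\ge0$, that attracts uniformly one of its neighborhoods. Its \emph{basin}, the set of points whose trajectory tends to $A$, is open in $\Y$, and compact subsets of the basin are attracted uniformly.

\begin{thm}\label{thm:cycle}
Assume~\eqref{eq:H}. For all sufficiently large $C$:

(i) The unique equilibrium point $\nu$ is unstable: the linearization of~\eqref{eq:S} at $\nu$ has a positive eigenvalue.

(ii) There is an attractor $A_C$ that contains a nonconstant periodic orbit and does not contain $\nu$. Its basin contains the empty state $\delta_{(0,0)}$, and $\nu$ lies in the closure of this basin.

Moreover, these attractors converge to the cycle in the following sense.

(iii) If $y^C\in A_C$, every sequence of capacities tending to infinity has a subsequence along which, for some $\theta$, $x(\Phi_t(y^C))\to\xi(t+\theta)$ locally uniformly in $t\ge0$, and $B(\Phi_t(y^C))\to\bar b(t+\theta)$ whenever $\bar b$ is continuous at $t+\theta$.
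\end{thm}

The proof takes the next three subsections.

\subsection{The large capacity limit}

A solution $y(t)$ of~\eqref{eq:S} is the law at time $t$ of the inhomogeneous Markov chain $X(t)$ with generator $L_{B(y(t))}$ and initial law $y(0)$. This chain describes a typical node. Its jump rate is at most $\kappa C$, where $\kappa=\Lambda(1/2)+1$. The first lemma derives concentration from a contracting coupling, in the manner of~\cite{Oll}.

\begin{lemma}\label{lem:var}
For every solution of~\eqref{eq:S} and every $t\ge0$,
\[\sigma(y(t))^2\le4e^{-2\mu t}\sigma(y(0))^2+\frac{\kappa}{\mu C}.\]
\end{lemma}

\begin{proof}
For $n,n'\in\X$ let $S^\pm=\sum_k(n_k-n'_k)^\pm$ and $D(n,n')=\max(S^+,S^-)$. Couple two copies of the chain as follows. They have the same arrivals, and the customers they have in common leave together. The $S^+$ remaining customers of one copy are paired, as far as possible, with the $S^-$ remaining customers of the other. A pair consists of one customer of each class. Both leave together at rate $\mu$, and the class $1$ customer also leaves alone at rate $1-\mu$. Unpaired customers leave at their own rate.

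An arrival accepted by both copies leaves $D$ unchanged. If it is accepted by $n$ only, then $s(n)<s(n')$, so that $S^+<S^-$ and $D$ does not increase. The other case is symmetric. Departures increase neither $S^+$ nor $S^-$. They decrease $D$ by one at rate at least $\mu D$: through the departures of pairs if $S^+=S^-$, and through those on the larger side otherwise. Hence the mean of $D$ decays at rate at least $\mu$.

Fix $t$ and $k$, and let $g_u(n)=\E(X_k(t)\mid X(u)=n)$ for $u\le t$. The coupling gives $|g_u(n)-g_u(n')|\le e^{-\mu(t-u)}D(n,n')$. The martingale $g_u(X(u))$ thus has jumps of size at most $e^{-\mu(t-u)}$, at rate at most $\kappa C$, and
\[\Var X_k(t)\le \Var g_0(X(0))+\kappa C/(2\mu).\]
Using two independent copies of $X(0)$ and $D(n,n')^2\le2|n-n'|^2$, the first term is at most $2e^{-2\mu t}C^2\sigma(y(0))^2$. It remains to sum over $k$.
\end{proof}

A sequence of measures $y^C$ is said to \emph{concentrate at} $x$ if $x(y^C)\to x$ and $\sigma(y^C)\to0$. Let $I=C-s(X)$ be the free capacity of the typical node, and let $\gamma_b(j)=b(1-b)^j$, $j\in\N$. The geometric laws $\gamma_b$ decrease stochastically with $b$. An $M/M/1$ queue \emph{with rates} $(u,v)$ has arrival rate $u$ and service rate $v$. When $u<v$, its invariant law is $\gamma_{1-u/v}$.

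\begin{prop}\label{prop:fluid}
Let $y^C(t)$ be solutions of~\eqref{eq:S} such that $y^C(0)$ concentrates at $x^0$ as $C\to\infty$. Assume one of the following.

(a) $s(x^0)<1$, and the free motion from $x^0$ first meets the line $s=1$ at a point satisfying~\eqref{eq:entry}.

(b) $s(x^0)=1$, $\varphi(1/2)<d(x^0)<\hat d$, and the law of $I^C(0)$ tends to $\gamma_{\beta(d(x^0))}$.

Then $x(y^C(t))$ converges, locally uniformly, to the path that follows the free motion up to the line $s=1$, then the saturated motion up to $\hat x$, and then the cycle. Furthermore, $B^C(t)=B(y^C(t))$ converges locally uniformly to $0$ inside the free phases and to $\beta(d)$ inside the saturated ones.
\end{prop}

\begin{proof}
By~\eqref{eq:x} the functions $x(y^C(t))$ are uniformly Lipschitz, so it suffices to work along a subsequence on which they converge. Call the limit $x(t)$, and write $s(t)$, $d(t)$ for $s(x(t))$, $d(x(t))$. By Lemma~\ref{lem:var}, $X^C(t)/C\to x(t)$ in probability for each $t$. The convergence is uniform on compact intervals, since the jumps of $X^C$ are dominated by a Poisson process with intensity $\kappa C$. Consequently, on the open set $\{t:s(t)<1\}$, $B^C$ tends to $0$ locally uniformly and $x$ follows the free motion.

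\smallskip
\emph{Step 1: comparison with $M/M/1$ queues.}
The process $I^C$ increases by one at rate $Cd(X^C/C)$ and, when positive, decreases by one at rate $C\Lambda(B^C(t))$. Suppose that, on a compact time interval,
\[d^-<d(t)<d^+,\qquad \Lambda^-\le\Lambda(B^C(t))\le\Lambda^+.\]
Then $I^C$ can be coupled with $M/M/1$ queues $Q^-$ and $Q^+$, with rates $(Cd^-,C\Lambda^+)$ and $(Cd^+,C\Lambda^-)$, so that the order $Q^-\le I^C\le Q^+$ is preserved on this interval, outside an event of probability $o(1)$.

Let $\underline B$ and $\overline B$ be the lower and upper limits of $B^C(u)$ as $C\to\infty$ and $u\to t$, at a time $t>0$ where $d=d(t)$ satisfies $\varphi(1/2)<d<\hat d$. Start $Q^-$ empty shortly before $t$. Its rates are of order $C$, so the probability that it is empty tends to $(1-d^-/\Lambda^+)^+$, uniformly near $t$. The choice $\Lambda^+=\Lambda(1/2)$ gives $\overline B<1/2$. Since $\Lambda$ increases on $[0,1/2]$, one can then take $\Lambda^+$ arbitrarily close to $\Lambda(\overline B)$, and
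\[\overline B\le\big(1-d/\Lambda(\overline B)\big)^+.\]
So either $\overline B=0$ or $\varphi(\overline B)\ge d$. In both cases $\overline B\le\beta(d)$.

Assume in addition that $s=1$ near $t$. Then $\varphi(\underline B)\le d$. This is obvious if $\Lambda(\underline B)\le d$. Otherwise take $d^+<\Lambda^-$ arbitrarily close to $d$ and $\Lambda(\underline B)$. Start $Q^+$ shortly before $t$ from the value of $I^C$, which is $o(C)$ in probability. It empties in time $o(1)$, so its law tends to $\gamma_{1-d^+/\Lambda^-}$, uniformly near $t$. Thus $\underline B\ge1-d/\Lambda(\underline B)$, as claimed.

If $\underline B\ge\hat b$, the inequality $\varphi(\underline B)\le d$ gives $\underline B\ge\beta(d)$. If $d<\varphi(0)$, the same inequality forces $\underline B\ge\hat b$. To summarize, when $s=1$ near $t$ and $\varphi(1/2)<d<\hat d$,
\begin{equation}\label{eq:star}
d<\varphi(0)\ \text{ or }\ \underline B\ge\hat b\quad\Longrightarrow\quad \underline B=\overline B=\beta(d).
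\end{equation}
In that case the two comparisons also show that the law of $I^C(t)$ tends to $\gamma_{\beta(d)}$.

\smallskip
\emph{Step 2: congestion persists.}
Suppose that the conditions in (b) hold at some time $t_0\ge0$. Let $[t_0,t_1]$ be an interval on which
\[\varphi(1/2)<d^-<d(t)<d^+<\hat d\]
for some constants $d^\pm$. Set $b'=1-d^+/\Lambda(\hat b)$ and $b''=1-d^-/\Lambda(1/2)$. Since $\beta(d)=1-d/\Lambda(\beta(d))$,
\[\hat b<b'\le\beta(d(t_0))\le b''<1/2.\]
Take $\Lambda^-=\Lambda(\hat b)$ and $\Lambda^+=\Lambda(1/2)$, and let $Q^-$ and $Q^+$ be stationary, with laws $\gamma_{b''}$ and $\gamma_{b'}$. They can be coupled with $I^C(t_0)$ in the right order with probability $1-o(1)$. The comparison is valid up to the first time when the continuous deterministic function $B^C$ leaves $(\hat b,1/2)$. Up to that time it gives $b'-o(1)\le B^C\le b''+o(1)$, uniformly. So for large $C$ no such exit occurs in $[t_0,t_1]$.

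It follows that $s=1$ and $\underline B\ge\hat b$ on $(t_0,t_1)$. By~\eqref{eq:star} and~\eqref{eq:sd}, $x$ follows the saturated motion there. As $d$ increases under this motion, the argument applies until $x$ reaches $\hat x$.

\smallskip
\emph{Step 3: congestion starts.}
Suppose that $x$ reaches the line $s=1$ at a point satisfying~\eqref{eq:entry}. For a while afterwards, $\dot s=\varphi(0)-d>0$ wherever $s<1$, so $s$ remains equal to $1$. By~\eqref{eq:star} and the sentence following it, Step 2 applies from every time slightly later than the hitting time.

\smallskip
\emph{Step 4: congestion collapses.}
Suppose that $x(\hat t)=\hat x$. Since $\psi(\hat b)<1$ and $\varphi<\hat d$ away from $\hat b$, there are $c,c'>0$ such that
\[1-\psi(b)\ge c-c'(\hat d-\varphi(b))\qquad(0\le b\le1).\]
Assume that $s=1$ on some interval $[\hat t,\hat t+\eta]$. Insert the last inequality in the second equation of~\eqref{eq:sd}, replace $\varphi(B)$ by $\dot s+d$, integrate and let $C\to\infty$. This gives $\dot d\ge\mu(c-c'(\hat d-d))$ almost everywhere on the interval. Hence $d>\hat d$ just after $\hat t$. But the first equation of~\eqref{eq:sd} gives $\dot s\le\hat d-d$ in the limit, which contradicts $s=1$.

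So $s<1$ at times arbitrarily close to $\hat t$ on the right. Near $\hat t$ one has $d>\varphi(0)$, so that $s$ decreases wherever $s<1$. Therefore $s<1$ on a whole interval to the right of $\hat t$, and $x$ follows the free motion from $\hat x$. This motion ends at a point satisfying~\eqref{eq:entry}, where Step 3 applies again.
\end{proof}

The empty state satisfies (a). Indeed, the free motion from $0$ meets the line $s=1$ at a time $t$ such that
\[\alpha_1e^{-t}+\alpha_2e^{-\mu t}=\psi(0)-\psi(b_*)\le b_*(\alpha_1+\alpha_2).\]
The average of $e^{-t}$ and $e^{-\mu t}$ with weights $\alpha_1,\alpha_2$ is thus at most $b_*<1/7$. Their average with weights $\alpha_1,\mu\alpha_2$ is smaller still, and equals $1-d/\varphi(0)$. Hence $\varphi(0)>d>\frac67\varphi(0)>\varphi(1/2)$.

\subsection{The attractor and the periodic orbit}\label{subsec:attr}

The following fixed point theorem is due to Horn~\cite{Horn}. \emph{Let $S_0\subset S_1\subset S_2$ be nonempty convex subsets of a Banach space, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $f$ be a continuous map from $S_2$ to the space. If, for some $m\ge1$, $f^j(S_1)\subset S_2$ for $1\le j<m$ and $f^j(S_1)\subset S_0$ for $m\le j<2m$, then $f$ has a fixed point in $S_0$.}

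It will be applied to a return map on the section $\Pi=\{y\in\Y: x_2(y)=\xi_2(0)\}$. Set
\[q(y)=\sum_ny_n\Big|\frac nC-\xi(0)\Big|^2=\sigma(y)^2+|x(y)-\xi(0)|^2,\qquad S(\delta)=\{y\in\Pi: q(y)\le\delta^2\}.\]
Since $q$ is linear, $S(\delta)$ is compact and convex. It is nonempty for large $C$. None of the constants $\eta,r,\delta_1,\delta_2,m$ chosen below depends on $C$.

Choose $\eta>0$ such that $[-2\eta,2\eta]$ lies inside a free phase of $\xi$. Recall that $\dot\xi_2>0$ there. The free motion from $\xi(0)$ meets the line $s=1$ transversally, so the time needed to reach $\hat x$ depends continuously on the initial point near $\xi(0)$. There is thus $r>0$ such that every $x^0$ with $|x^0-\xi(0)|\le r$ satisfies (a), and the limiting path from $x^0$ equals $\xi(t-\theta)$ for $t\ge T-\eta$, with $|\theta|<\eta/2$.

Proposition~\ref{prop:fluid} has the following consequence.

\begin{itemize}
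\item[(R)] For each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that the following holds for large $C$. If $|x(y)-\xi(0)|\le r$ and $\sigma(y)\le\delta(\varepsilon)$, the trajectory of $y$ satisfies $\dot x_2>0$ on $[T-\eta,T+\eta]$. It meets $\Pi$ at a unique time of $(T-\eta,T+\eta)$, at a point $f(y)$ such that $|x(f(y))-\xi(0)|\le\varepsilon$.
\end{itemize}
Otherwise there would be counterexamples with $C\to\infty$ and $\sigma(y)\to0$. A subsequence of them would concentrate at a point within distance $r$ of $\xi(0)$, in contradiction with the proposition and~\eqref{eq:x}.

Set
\[\delta_2=\min(r,\delta(r)),\qquad \delta_1=\tfrac13\min\big(\delta_2/2,\,\delta(\delta_2/2)\big),\]
\[S_2=S(\delta_2),\qquad S_1=\{y\in\Pi:q(y)<\delta_1^2\},\qquad S_0=S(\delta_1/2).\]
For large $C$, the map $f$ is defined on $S_2$, and it is continuous by transversality. Let $y\in S(\delta_1)$. Lemma~\ref{lem:var} gives $\sigma(\Phi_t(y))\le3\delta_1$ for all $t$. By (R) and induction, $f^j(y)\in S_2$ for all $j$. The same lemma provides $m$ such that, for large $C$,
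\[\sigma(f^j(y))\le\min\big(\delta_1/4,\,\delta(\delta_1/4)\big)\qquad(j\ge m-1).\]
By (R) again, $f^j(y)\in S_0$ for all $j\ge m$. Horn's theorem gives a fixed point of $f$ in $S_0$. Its orbit is periodic, and is not constant since it crosses $\Pi$ transversally.

Now let
\[A_C=\bigcap_{t\ge0}\overline{\bigcup_{u\ge t}\Phi_u(S(\delta_1))}.\]
This compact set satisfies $\Phi_t(A_C)=A_C$, attracts $S(\delta_1)$ uniformly and contains the periodic orbit. Let $U$ be the set of points whose trajectory crosses $\Pi$ transversally, at a positive time, at a point of $S_1$. It is open in $\Y$ and does not contain $\nu$. By what precedes,
\begin{equation}\label{eq:AC}
A_C\subset\bigcup_{0\le u\le T+\eta}\Phi_u(S_0)\subset U.
\end{equation}
On a compact subset of $U$ the time needed to reach $S_1$ is bounded, so such a subset is attracted uniformly. Hence $A_C$ is an attractor, $\nu\notin A_C$, and the basin of $A_C$ contains $U$.

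Any sequence of solutions covered by Proposition~\ref{prop:fluid} crosses $\Pi$ transversally at points that concentrate at $\xi(0)$. Such solutions therefore start in $U$ when $C$ is large. In particular $\delta_{(0,0)}\in U$.

To prove (iii), note that $\sigma^2\le\kappa/(\mu C)$ on $A_C$, by invariance and Lemma~\ref{lem:var}. By invariance and~\eqref{eq:AC}, $y^C=\Phi_{2T+u_C}(z^C)$ with $z^C\in S_0$ and $0\le u_C\le T+\eta$. The maps $\Phi_t$ are injective, so $z^C\in A_C$. Along a subsequence, $u_C$ converges and $z^C$ concentrates at a point within distance $r$ of $\xi(0)$. Proposition~\ref{prop:fluid} then gives (iii).

\subsection{Leaving the equilibrium point}

The next proposition completes the proof of Theorem~\ref{thm:cycle}.

\begin{prop}\label{prop:unstable}
For large $C$, the linearization of~\eqref{eq:S} at $\nu$ has a positive eigenvalue, and there is a solution $y(t)\in U$, $t\in\R$, that tends to $\nu$ as $t\to-\infty$.
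\end{prop}

\begin{proof}
By Lemma~\ref{lem:var}, equations~\eqref{eq:sd} and Proposition~\ref{prop:unique}, $\nu$ concentrates at the point $x_*$ where $s=1$ and $d=d_*$. Moreover
\[\nu(I=j)=b_C\prod_{i<j}\frac{C-i}{C(\alpha_1h(b_C)+\alpha_2)}\longrightarrow\gamma_{b_*}(j).\]
The instability develops on the time scale $1/C$, so write $y(t/C)=\nu+\Delta(t)$. Let $\mathcal L=L_{b_C}/C$, and let $\mathcal A$ be the generator of class $1$ arrivals at rate $\alpha_1$. Equation~\eqref{eq:S} becomes
\begin{equation}\label{eq:Delta}
\dot\Delta=\Delta\mathcal L+\big(h'(b_C)\Delta(F)-2\Delta(F)^2\big)(\nu+\Delta)\mathcal A .
\end{equation}
Its linear part is $\Delta M=\Delta\mathcal L+\Delta(F)v$, where $v=h'(b_C)\nu\mathcal A$ has norm at most $4\alpha_1$. The other terms are quadratic and cubic, with norms bounded uniformly in $C$.

\smallskip
\emph{Step 1: the eigenvalue.}
For $z>0$ let $R_z=(z-\mathcal L)^{-1}$, which has norm $1/z$ on measures, and let $G_C(z)=(vR_z)(F)$. If $G_C(z)=1$, then $vR_z$ is an eigenvector of $M$ for the eigenvalue $z$, with total mass zero. If $G_C(z)\ne1$, then
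\begin{equation}\label{eq:res}
w(z-M)^{-1}=wR_z+\frac{(wR_z)(F)}{1-G_C(z)}\,vR_z .
\end{equation}
For the chain with generator $\mathcal L$,
\[G_C(z)=\alpha_1h'(b_C)\int_0^\infty e^{-zt}\sum_{n\notin F}\nu(n)\big[\P_{n+e_1}(I(t)=0)-\P_n(I(t)=0)\big]\,dt.\]
This chain has jump rate at most $\kappa$. On bounded time intervals, $X/C$ therefore stays close to $x_*$, and $I$ converges to the $M/M/1$ queue with rates $(d_*,\Lambda(b_*))$. Let $p_t$ be the transition function of this queue. By dominated convergence, $G_C$ converges uniformly on each $[z_0,\infty)$, $z_0>0$, to
\[G(z)=\Lambda'(b_*)\int_0^\infty e^{-zt}\sum_{j\ge1}\gamma_{b_*}(j)\big[p_t(j-1,0)-p_t(j,0)\big]\,dt.\]
Run two queues from $j-1$ and $j$ with the same arrivals and services. The last bracket is the probability that the pair is in state $(0,1)$ at time $t$. The queues merge almost surely, only from this state, and at rate $\Lambda(b_*)$. So the bracket is nonnegative, with integral $1/\Lambda(b_*)$. Hence $G$ decreases strictly to $0$ from
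\[G(0+)=\frac{\Lambda'(b_*)(1-b_*)}{\Lambda(b_*)}=1+\frac{\varphi'(b_*)}{\Lambda(b_*)}>1.\]
Let $z_*$ be the root of $G=1$. For large $C$ there is a root $z_C$ of $G_C=1$, with $z_C\to z_*$. In the original time scale, this is the eigenvalue $Cz_C>0$. Furthermore, $G_C(jz_C)\le G(3z_*/2)+o(1)$ uniformly in $j\ge2$, and $G(3z_*/2)<1$. By~\eqref{eq:res}, the operators $(jz_C-M)^{-1}$, $j\ge2$, are bounded uniformly in $j$ and in large $C$.

\smallskip
\emph{Step 2: an orbit issued from $\nu$.}
Following Poincar\'e's method, look for a solution of~\eqref{eq:Delta} of the form
\[\Delta(t)=\sum_{j\ge1}\Delta_je^{jz_Ct},\qquad\Delta_1=vR_{z_C}.\]
Identifying coefficients determines $\Delta_j(jz_C-M)$ from the previous terms. Each $\Delta_j$ has mass zero. For some $c$ independent of $C$, $\|\Delta_1\|\le c$ and
\[\|\Delta_j\|\le c\sum_{i+k=j}\|\Delta_i\|\|\Delta_k\|+c\sum_{i+k+l=j}\|\Delta_i\|\|\Delta_k\|\|\Delta_l\|\qquad(j\ge2).\]
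So $\|\Delta_j\|$ is bounded by the $j$th Taylor coefficient of the solution $a(u)$ of $a=c(u+a^2+a^3)$, $a(0)=0$, which is analytic near $0$. Since $\Delta_1(F)=1$, there are $t_0$ and $c'$, independent of $C$, such that for $t\le-t_0$ the series converges and
\begin{equation}\label{eq:series}
\|\Delta(t)\|\le c'e^{z_Ct},\qquad \frac{d}{dt}\Delta(t)(F)\ge\frac{z_C}2e^{z_Ct}.
\end{equation}
All coordinates of $\nu$ are positive, so $\nu+\Delta(t)\in\Y$ for very negative $t$. This solution then extends to all $t\in\R$ and stays in $\Y$.

\smallskip
\emph{Step 3: where this orbit goes.}
It suffices to show that every sequence of capacities tending to infinity has a subsequence along which the orbit lies in $U$. The functions $B(\nu+\Delta(t))$ are uniformly Lipschitz, so they may be assumed to converge locally uniformly to some $b(t)$. By~\eqref{eq:series}, $b(-\infty)=b_*$ and $b$ is strictly increasing on $(-\infty,-t_0]$.

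Replace the law of the typical node by $\nu$ at a time $u\le-t_0$, keeping the same time dependent rates. This changes its later laws by at most $c'e^{z_Cu}$. Let $C\to\infty$ as in Step 1, and then $u\to-\infty$. It follows that, for each $t$, the measure $\nu+\Delta(t)$ concentrates at $x_*$, and the law of $I$ under it tends to a probability measure $P_t$. Here $P_t$ is the law at time $t$ of the $M/M/1$ queue with rates $(d_*,\Lambda(b(t)))$ such that $P_{-\infty}=\gamma_{b_*}$, and $P_t(0)=b(t)$. Comparison with the stationary queue with rates $(d_*,\Lambda(1/2))$ gives
\[b(t)\le1-d_*/\Lambda(1/2)<1/2 .\]

The function $b$ increases on all of $\R$. Indeed, fix $\theta>0$. Then $b(t+\theta)>b(t)$ for very negative $t$. Suppose that equality first occurs at $t_1$. Before $t_1$, the queue shifted by $\theta$ is served strictly faster than the original one. Both have law $\gamma_{b_*}$ at $-\infty$, so $P_{t+\theta}$ is stochastically smaller than $P_t$ for $t\le t_1$. Couple the two queues monotonically from time $t_1-1$. With positive probability, the faster one is empty at $t_1$ and the other is not. Thus $b(t_1+\theta)>b(t_1)$, a contradiction.

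So $b(t)$ increases to some $b_\infty\in(b_*,1/2)$. As $\Lambda(b_\infty)>\Lambda(b_*)>d_*$, comparison with queues having constant rates shows that $P_t\to\gamma_{1-d_*/\Lambda(b_\infty)}$. Evaluating at $0$ gives $\varphi(b_\infty)=d_*$. Since $b_\infty\neq b_*$, this means that $b_\infty=\beta(d_*)$ and $P_t\to\gamma_{\beta(d_*)}$.

If $t_C\to\infty$ slowly enough, the measures $\nu+\Delta(t_C)$ therefore satisfy condition (b) of Proposition~\ref{prop:fluid}, with $x^0=x_*$. As seen in Section~\ref{subsec:attr}, they belong to $U$ for large $C$. A trajectory that meets $S_1$ crosses it transversally at arbitrarily large times, so the whole orbit lies in $U$.
\end{proof}

\subsection{The network with $N$ nodes}

The capacity is now fixed and $N$ tends to infinity. The arguments for (i) and (ii) below are standard for small random perturbations; see for instance~\cite{Ben}.

\begin{corollary}\label{cor:N}
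Assume~\eqref{eq:H}, and let $C$ be large enough for Theorem~\ref{thm:cycle} to hold.

(i) For every neighborhood $V$ of $A_C$ there are $t_0,c>0$ such that, for the initially empty network,
\[\lim_{N\to\infty}\P\big(Y^N(t)\in V\text{ for all }t\in[t_0,e^{cN}]\big)=1.\]

(ii) There are an open neighborhood $O$ of the unique equilibrium point $\nu$ and $c>0$ such that $\pi^N(O)\le e^{-cN}$ for large $N$.

(iii) If $\pi$ is a weak limit of $(\pi^N)$, then for $\pi$-almost every $y$ the blocking probability $B(\Phi_t(y))$ has no limit as $t\to\infty$. Moreover $\liminf_N\Var_{\pi^N}(B)>0$.
\end{corollary}

\begin{proof}
(i) Let $A^\delta$ be the closed $\delta$-neighborhood of $A_C$. Choose $\delta$ with $A^{2\delta}\subset V$. Since $A_C$ is an attractor, there are $\delta'\le\delta$ and $t_1\ge1$ such that $\Phi_t(A^{\delta'})\subset A^\delta$ for all $t$, and $\Phi_{t_1}(A^{\delta'})\subset A^{\delta'/2}$. By~\eqref{eq:lln}, the process started in $A^{\delta'}$ stays in $V$ up to time $t_1$ and is then in $A^{\delta'}$, except with probability $e^{-2cN}$, where $c$ depends only on $V$. Iterate this $\lceil e^{cN}\rceil$ times.

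A compact subset $K$ of the basin is carried into $A^{\delta'/2}$ by $\Phi_{t_K}$, for some $t_K$. So, uniformly over initial points in $K$, the process stays in $V$ during $[t_K,e^{cN}]$ with probability tending to $1$. The choice $K=\{\delta_{(0,0)}\}$ gives (i).

(ii) Take $V$ closed with $\nu\notin V$, and $c$ as above. On some neighborhood of $\nu$, the total jump rate is at most $c_1N$, and each transition corresponding to a single arrival or departure has rate at least $c_0N$. Let $O$ be the open ball with center $\nu$ and small radius $\varepsilon$, disjoint from $V$. By Theorem~\ref{thm:cycle}(ii), $O$ contains a closed ball $K$ of positive radius lying in the basin.

For large $N$, any point of $O\cap\Y^N$ can be moved into $K$ by changing the states of at most $\varepsilon N$ nodes. This takes at most $2C\varepsilon N$ single arrivals and departures, within distance $3\varepsilon$ of $\nu$. If $2C\varepsilon\le c_0/2$, then with probability at least $\frac12(c_0/c_1)^{2C\varepsilon N}$ these are the first jumps of the process and they occur before time $1$. So, from any point of $O$, the process avoids $O$ during $[1+t_K,e^{cN}]$ with probability at least
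\[p_N=\tfrac14(c_0/c_1)^{2C\varepsilon N}.\]
By the strong Markov property, the mean time spent in $O$ before $e^{cN}$ is at most $(1+t_K)/p_N$, whatever the initial point. Under $\pi^N$ this mean time equals $e^{cN}\pi^N(O)$. Since $c$ does not depend on $\varepsilon$, taking $\varepsilon$ small gives (ii), with $c/2$ in place of $c$.

(iii) By (ii) and invariance, $\pi(\Phi_t^{-1}(O))=\pi(O)=0$ for all $t$. Hence almost no trajectory tends to $\nu$, and the first claim follows from Remark~\ref{rem:B}. If $B$ were $\pi$-almost surely constant, then by invariance and continuity it would be constant along almost every trajectory. So $\Var_\pi(B)>0$ for every weak limit $\pi$, and the second claim follows by compactness.
\end{proof}

By exchangeability, $\Var_{\pi^N}(B)$ is, up to $O(1/N)$, the covariance of the events that two given nodes are saturated. In the stationary regime the nodes are therefore not asymptotically independent, although the fixed point is unique.

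\begin{remark}
The proof gives no estimate of how large $C$ must be. It does not show that $A_C$ is a single periodic orbit, nor that the weak limits of $(\pi^N)$ are carried by $A_C$. For given loads, the range $\mu_c\le\mu<1$ is not treated here.
\end{remark}

\section{Lyapunov function and logarithmic Sobolev deficit}\label{sec:lyap}

In this section $\mu\ge1$, and the capacity and the loads are arbitrary. Set $\mu_1=1$ and $\mu_2=\mu$.

\subsection{An identity for the Erlang queue}

Fix positive loads $\rho=(\rho_1,\rho_2)$ and let $\lambda_k=\mu_k\rho_k$. For $y$ in the interior of $\Y$ and $n\notin F$, define
\[u_k(n)=\frac{(n_k+1)y_{n+e_k}}{\rho_ky_n}=\frac{y_{n+e_k}/\nu_\rho(n+e_k)}{y_n/\nu_\rho(n)}.\]
With $\Theta(u)=u\log u-u+1\ge0$, set
\[J_\rho(y)=\sum_k\sum_{n\notin F}\lambda_ky_n\Theta(u_k(n)),\qquad \mathcal D_\rho(y)=J_\rho(y)-\sum_{n\in\X} y_n\log\frac{y_n}{\nu_\rho(n)}.\]
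For the Poisson distribution, the inequality $\mathcal D_\rho\ge0$ is the modified logarithmic Sobolev inequality of Wu~\cite{Wu}, and $\mathcal D_\rho$ is its \emph{deficit}. The next lemma is a discrete Bochner identity in the spirit of Caputo, Dai Pra and Posta~\cite{CDP}. For related results on birth and death processes, see also~\cite{CJ}.

\begin{lemma}\label{lem:bochner}
Let $y(t)$, in the interior of $\Y$, solve the linear forward equation of the $M/M/C/C$ queue with arrival rates $\lambda_k$ and service rates $\mu_k$. Set
\[P(n)=\sum_k\lambda_k(u_k(n)-1),\qquad \mathcal E_k=\sum_{n\notin F}\lambda_ky_n(u_k(n)-1)\log u_k(n),\]
and, for $s(m)\le C-2$, let $\tau=\tau_{kl}(m)=u_k(m+e_l)/u_k(m)$. Then
\begin{multline}\label{eq:bochner}
-\frac d{dt}\mathcal D_\rho(y)=\sum_{s(m)\le C-2}\sum_{k,l}\lambda_k\lambda_ly_mu_k(m)\big[u_l(m)\Theta(\tau)+\tau-1-\log\tau\big]\\
+\sum_{s(n)=C-1}y_nP(n)^2+(\mu-1)\mathcal E_2 .
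\end{multline}
All terms on the right are nonnegative.
\end{lemma}

\begin{proof}
Extend $P$ by $0$ on $F$, and set
\[Q(n)=\sum_k\mu_kn_k\Big(1-\frac1{u_k(n-e_k)}\Big),\qquad \tilde Q(n)=\sum_k\mu_kn_k\log u_k(n-e_k),\]
terms with $n_k=0$ being omitted. The forward equation reads $\dot y_n=y_n(P(n)-Q(n))$, and $\partial J_\rho/\partial y_n=\tilde Q(n)-P(n)$. Hence
\[-\frac d{dt}J_\rho(y)=\sum_ny_n\big(P^2-P\tilde Q-PQ+Q\tilde Q\big)(n).\]
Expand the four products over ordered pairs $(k,l)$. In the last one, write $n_kn_l=n_k(n_l-\delta_{kl})+\delta_{kl}n_k$. The part $\delta_{kl}n_k$ contributes $\sum_k\mu_k\mathcal E_k$. The terms $y_nP(n)^2$ with $s(n)=C-1$ are kept as they are.

All the remaining terms are indexed by $(k,l)$ and by a point $m$ with $s(m)\le C-2$. They are taken at $n=m$ for $P^2$, at $n=m+e_l$ for $P\tilde Q$ and $PQ$, and at $n=m+e_k+e_l$ for $Q\tilde Q$. Write $u=u_k(m)$ and $v=u_l(m)$. By the second expression of $u_k$, the ratio $\tau$ is symmetric in $(k,l)$, so that $u_k(m+e_l)=u\tau$ and $u_l(m+e_k)=v\tau$. Using $\mu_l(m_l+1)y_{m+e_l}=\lambda_ly_mv$, the four terms add up to $\lambda_k\lambda_ly_m$ times
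\begin{multline*}
(u-1)(v-1)-v(u\tau-1)\log v-(v-1)(u\tau-1)+v(u\tau-1)\log(v\tau)\\
=uv\Theta(\tau)+u(\tau-1)-v\log\tau .
\end{multline*}
In the sum over $(k,l)$, symmetry allows $v\log\tau$ to be replaced by $u\log\tau$. Finally, the relative entropy decreases at rate $\mathcal E_1+\mathcal E_2$. Subtracting this gives~\eqref{eq:bochner}.
\end{proof}

\subsection{Convergence to equilibrium}

The particular form of $h$ plays no role in what follows.

\begin{thm}\label{thm:lyap}
Let $\mu\ge1$ and $a_2>0$, and let $r$ be a polynomial that is positive on $(0,1]$. Consider~\eqref{eq:S} with class $1$ arrival rate $r(b)$ in place of $a_1h(b)$, and set $\rho(y)=(r(B(y)),a_2)$. Then
\[W(y)=\mathcal D_{\rho(y)}(y)+\log Z\big(r(B(y))+a_2\big)-\int_0^{B(y)}(1-b)r'(b)\,db\]
is nonincreasing along trajectories in the interior of $\Y$. If $\mu>1$, its derivative vanishes only at equilibrium points. For all $\mu\ge1$, every trajectory in $\Y$ converges to an equilibrium point.
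\end{thm}

\begin{proof}
As in~\cite[Proposition 4.1]{Tibi}, the last two terms of $W$ are chosen to compensate the variation of $\rho(y)$. For fixed $y$, both $J_\rho(y)$ and the relative entropy contain the term $-\big(\sum_nn_1y_n\big)\log\rho_1$. The coefficients agree because $\mu_1=1$, so the term cancels, and
\[\frac{\partial}{\partial\rho_1}\Big(\mathcal D_\rho(y)+\log Z(\rho_1+\rho_2)\Big)=\sum_{n\notin F}y_n=1-B(y).\]
Consequently $\nabla W(y)$ is the gradient of $\mathcal D_\rho$ at $y$, with $\rho$ frozen at $\rho(y)$. Along~\eqref{eq:S}, $-dW/dt$ is thus the right hand side of~\eqref{eq:bochner} at $\rho=\rho(y)$, which is nonnegative.

Suppose that it vanishes at $y$. All the ratios $\tau$ equal $1$, so each $u_k$ is constant on $\X\setminus F$, and $y=\nu_{(u_1\rho_1,u_2\rho_2)}$. The second sum in~\eqref{eq:bochner} gives $\lambda_1(u_1-1)+\lambda_2(u_2-1)=0$. If $\mu>1$, the last term gives $u_2=1$. Then $u_1=1$ and $y$ is an equilibrium point. If $\mu=1$, one still gets $u_1\rho_1+u_2\rho_2=\rho_1+\rho_2$. In both cases $b=B(y)$ solves
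\[b=E(r(b)+a_2).\]
After clearing the denominator, this is a polynomial equation that fails at $b=1$. It has finitely many solutions.

Now take any trajectory. The rates of the typical node are bounded, and class $2$ customers arrive at a constant positive rate. So $B(y(t))$ is bounded below by a positive constant for $t\ge1$, and so is $r(B(y(t)))$. It follows that $y(t)$ stays in a compact subset of the interior of $\Y$ for $t\ge2$. By LaSalle's invariance principle, $dW/dt$ vanishes on its $\omega$-limit set. This set is connected and $B$ takes finitely many values on it. Hence $B(y(t))$ has a positive limit, and the argument of Remark~\ref{rem:B} concludes.
\end{proof}

The choice $r=a_1h$ completes the answer to the question of the introduction.

\begin{corollary}
For the network of Section~\ref{sec:model}, all trajectories of~\eqref{eq:S} converge, for every $C\ge1$ and all $a_1,a_2>0$, if and only if $\mu\ge1$. In that case every weak limit of $(\pi^N)$ is carried by the equilibrium points, and $\pi^N\to\delta_\nu$ when $a_1+a_2>C$.
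\end{corollary}

\begin{proof}
For $\mu<1$, condition~\eqref{eq:H} holds for suitable loads, and Theorem~\ref{thm:cycle} gives a nonconstant periodic orbit. For $\mu\ge1$, Theorem~\ref{thm:lyap} gives convergence. An invariant measure of the semiflow is then equal to its image under $y\mapsto\lim_t\Phi_t(y)$, so it is carried by the equilibrium points. The last assertion follows from Proposition~\ref{prop:unique}.
\end{proof}

Thus, for loads with $\mu_c>0$, given service rates $\mu<\mu_c$ and $\mu'\ge1$, and a large capacity, the two corresponding networks have the same unique equilibrium point. The invariant distribution concentrates on it in the second network and avoids it in the first.

\begin{remark}
In the variant of~\cite[Remark 2.1]{Tibi}, a blocked customer is sent to one other node and is served more slowly there. With at most $p<\infty$ attempts, this is the RIST algorithm of~\cite{MR}, where the absence of a known Lyapunov function is pointed out. Let class $1$ be the rerouted customers, and choose the time unit so that their service rate is $1$. The other customers arrive at a constant rate $\lambda$ and are served at rate $\mu\ge1$. By~\cite[Proposition 2.2]{MR}, the mean field equation is that of Theorem~\ref{thm:lyap}, with $a_2=\lambda/\mu$ and $r(b)=\lambda(b+\dots+b^p)$. All its trajectories therefore converge, for every capacity and every load.
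\end{remark}

\end{document}
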